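# The Cost of Affine Equivariance in Robust Estimation at the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine equivariance is a standard requirement on robust estimators of multivariate location and dispersion. We determine its cost for a $p$-variate normal sample of size $n$ in which $k=\varepsilon n\ge1$ points may be replaced arbitrarily. Put $\tau^2=\log(e+p/(n\varepsilon^2))+p/(n\varepsilon)$, and let $\varepsilon$ and $p/n$ be below an absolute constant. In a fixed standardized projection, the minimax expected error of affine equivariant estimators has order $n^{-1/2}+\varepsilon\tau$ for location and $n^{-1/2}+\varepsilon\tau^2$ for dispersion. Without equivariance, $n^{-1/2}+\varepsilon$ is attainable for both. The minimax rates are found for every bounded set of projections, hence for the Euclidean and operator norms. They are attained by safeguarded deepest points of Zhang's generalized Tukey depths, with Huber's score truncated at $9\tau$. If $p/n\to\gamma\in(0,1)$ and $\varepsilon\to0$, the minimax errors in one projection are asymptotic to $\sqrt{\varepsilon\gamma/(1-\gamma)}$ for location, provided $k\to\infty$, and to $\gamma/(2-\gamma)$ for dispersion, even if $k=1$. For $p\le n$ and $\varepsilon\le1/2$, the location rate remains a lower bound in probability under Huber's gross error model, up to a factor $\sqrt{\log(ek)}$.

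*Key words and phrases:* Affine equivariance, depth and outlyingness, contamination, minimax risk, effective rank.

*AMS subject classification:* 62F35, 62H12, 62C20.

*Short running title:* Cost of Equivariance

## 1 Introduction

Much of robust multivariate analysis has been devoted to estimators that resist outliers and commute with affine transformations (see Tukey, 1975; Stahel, 1981; Rousseeuw, 1985; Donoho and Gasko, 1992; Zuo and Serfling, 2000). Zhang (2002) obtained a large family of them by putting score functions into Tukey's depth. His simulations suggested that Huber's score gives a more accurate deepest point. This leads to two questions. How accurate can an affine equivariant estimator be on contaminated data, and does Zhang's family contain an optimal one?

In the Mahalanobis norm, equivariance costs nothing at the normal model. Tukey's median and its dispersion counterpart attain the minimax rate $\sqrt{p/n}+\varepsilon$ (Chen, Gao and Ren, 2018). That rate, however, says little about one coordinate, or about the Euclidean error when the covariance matrix $\Sigma$ has few large eigenvalues. Minasyan and Zhivotovskiy (2023) constructed a location estimator, not affine equivariant, whose Euclidean error at any fixed confidence level is at most

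$$C\big\{\sqrt{\operatorname{tr}\Sigma/n}+\varepsilon\|\Sigma\|^{1/2}\big\}.\tag{1.1}$$

They also gave a similar bound for dispersion. Minsker and Shen (2024) showed that, without contamination, affine equivariant estimators with the optimal Mahalanobis rate attain the first term of (1.1). They asked whether Tukey's median attains the whole bound.

We show that no affine equivariant estimator does, and we find what replaces (1.1). One of the obstacles is easy to describe. Let $y_1,\dots,y_n$ be standard normal, choose $k$ of them at random, and let $g$ be their sum. Given the chosen points, $g$ is a fixed direction and the data form a normal sample with $k$ replacements. If $T$ is equivariant, $T-\bar y$ is independent of $\bar y$, so that

$$E\,g^\top T=kE\,\bar y^\top T=kp/n.$$

Since $|g|\approx\sqrt{kp}$, the error in the direction $g$ is at least of order $\sqrt{\varepsilon p/n}$. Someone interested in that direction alone would notice $k$ projections of size $\sqrt{p/k}$. An affine equivariant estimator has the same risk in every direction, and to it these points look ordinary.

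A second obstacle produces a logarithm of the dimension, and it persists when $n$ is much larger than $p$. We prove that these two obstacles determine the minimax rates for both location and dispersion when $p/n$ and $\varepsilon$ are small. The rates are attained by Zhang's depths with a suitable tuning constant. The loss can be large. For $p$ a small multiple of $n$, $\operatorname{tr}\Sigma\asymp\|\Sigma\|=1$ and $\varepsilon\asymp n^{-1/2}$, the bound (1.1) has order $n^{-1/2}$, whereas the equivariant minimax risk has order $n^{-1/4}$. When the first obstacle dominates and $p/n$ stays below one, we also find the exact constants for a single projection.

Some earlier results are related to ours. Tyler (2010) showed that equivariance essentially forces the sample mean and covariance when $n\le p+1$. Chen and Cherapanamjeri (2023) found a loss of order $\sqrt p$ over the class of all distributions with finite covariance. Their bounds concern the Mahalanobis norm, and that loss disappears at the normal model. Iverson, Kamath, Mouzakis and Smith (2026) showed that changing $\varepsilon n$ points can move an accurate mean estimator by order $\varepsilon+\sqrt{\varepsilon p/n}$. The direction of that movement may depend on the sample, so this does not give a lower bound for a fixed projection. Our upper bounds compare an estimator with the moments of the clean sample, as in the resilience method of Steinhardt, Charikar and Valiant (2018).

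Section 2 defines the risks and the estimators. Section 3 gives the minimax rates and constants. Section 4 treats the gross error model. The proofs are collected in Section 5.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the order of symmetric matrices. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. For a sample $Y$ and an index set $J$, $\bar y_J$ is the mean over $J$ and

$$W_J=\sum_{i\in J}(y_i-\bar y_J)(y_i-\bar y_J)^\top.$$

The index is dropped for the whole sample.

## 2 Risks and depth functions

Let $X=(x_1,\dots,x_n)$ be a sample from $N_p(\theta,\Sigma)$, with $\Sigma$ positive definite. Let $\bar x$ be its mean and $S=W(X)/(n-1)$ its covariance matrix. Fix an integer $k\ge1$ and put $\varepsilon=k/n$. A *$k$-contamination* of $X$ is a random sample $Y$, depending on $X$ in any way, with $y_i\ne x_i$ for at most $k$ indices.

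Throughout, $T$ and $V$ denote measurable affine equivariant estimators of location and dispersion. That is, $V$ is symmetric and

$$T(AY+v)=AT(Y)+v,\qquad V(AY+v)=AV(Y)A^\top$$

for all nonsingular $A$ and all $v$.

The projections of interest form a nonempty bounded set $K\subset R^p$. For a vector $t$ and a symmetric matrix $B$, put

$$\|t\|_K=\sup_{a\in K}|a^\top t|,\qquad \|B\|_K=\sup_{a\in K}|a^\top Ba|,\qquad \sigma_K^2=\sup_{a\in K}a^\top\Sigma a.$$

Every seminorm on $R^p$ has the first form. The unit sphere gives the Euclidean and operator norms. The risks are

$$R_K(T)=\sup_Y E\|T(Y)-\theta\|_K,\qquad R_K(V)=\sup_Y E\|V(Y)-\Sigma\|_K,$$

where $Y$ runs over the $k$-contaminations. For one projection $a\neq0$ we use the standardized risks

$$r(T)=\sup_Y\frac{E|a^\top(T(Y)-\theta)|}{\sqrt{a^\top\Sigma a}},\qquad r(V)=\sup_YE\Big|\frac{a^\top V(Y)a}{a^\top\Sigma a}-1\Big|.$$

By equivariance these do not depend on $a$, $\theta$ or $\Sigma$. Hence

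$$R_K(T)\ge\sigma_K\,r(T),\qquad R_K(V)\ge\sigma_K^2\,r(V).\tag{2.1}$$

Set

$$\Lambda=\log\Big(e+\frac p{n\varepsilon^2}\Big),\qquad \tau^2=\Lambda+\frac p{n\varepsilon}.$$

Since $\log(e+z^2)\le1+z$ for $z\ge0$, we have, for $p\le n$,

$$\varepsilon\tau\le\varepsilon\tau^2\le\varepsilon+2\sqrt{p/n}.\tag{2.2}$$

We now define the depth estimators. Let $\mu(a)$ be the median of $a^\top Y$ and $s(a)$ its median absolute deviation. Let $\psi(z)=\max\{-b,\min(z,b)\}$ be Huber's score with $b=9\tau$, and let $\beta$ be the mean of $\psi^2$ under $N(0,1)$. Define

$$O_d(t)=\max_{|a|=1}\frac{|a^\top t-\mu(a)|}{s(a)},\qquad O_1(t)=\max_{|a|=1}\Big|\frac1n\sum_{i=1}^n\psi\Big(\frac{a^\top(y_i-t)}{s(a)}\Big)\Big|,$$

$$O_2(\Gamma)=\max_{|a|=1}\Big|\frac1n\sum_{i=1}^n\psi^2\Big(\frac{a^\top y_i-\mu(a)}{\sqrt{a^\top\Gamma a}}\Big)-\beta\Big|.$$

Here $O_d$ is the Stahel–Donoho outlyingness, and $O_1,O_2$ are the location and dispersion outlyingness functions of Zhang (2002).

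The estimator $\hat\theta$ is a deepest point of Zhang's combined depth $(1+O_d+nO_1)^{-1}$. The estimator $\hat\Sigma$ is a deepest point of $(1+O_2)^{-1}$ in

$$\mathcal G=\{\Gamma:\ s(a)^2\le a^\top\Gamma a\le4s(a)^2\text{ for all }a\}.$$

The term $O_d$ and the set $\mathcal G$ are safeguards which keep the expected loss finite.

Three conventions complete the definition and preserve equivariance.

1. If some $s(a)$ vanishes, use $\bar y$ and $W/n$.
2. If $\mathcal G$ is empty, let $\hat\Sigma$ be the largest multiple of $W$ with $a^\top\hat\Sigma a\le s(a)^2$ for all $a$.
3. In case of ties, standardize the sample by $W^{-1/2}$ and take the point of the closed convex hull of the deepest points that is nearest to $\bar y$, or to $W/n$ in the Frobenius norm.

For the exact constants we use another pair of estimators, related to the deletion statistic of Wilks (1963) and the minimum covariance determinant of Rousseeuw (1985). Let $2k<n$. For $|J|=n-k$, put

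$$\omega(J)=\inf\{\omega\ge0:\ W_J\preceq(1+\omega)W_{J\setminus I}\text{ for all }I\subset J,\ |I|\le k\}.$$

Let $\hat J$ minimize $\omega(J)$ and, averaging over the minimizers if there are several, set

$$\tilde\theta=\bar y_{\hat J},\qquad \tilde\Sigma=\frac{2(n-p)}{2n-p}\cdot\frac{W_{\hat J}}n.$$

All four estimators use $k$, but none uses $K$ or $\Sigma$. We make no claim about their computation.

## 3 Optimality among affine equivariant estimators

### 3.1 Minimax rates

We begin with explicit finite sample bounds.

**Proposition 3.1** *If $k\ge1$ and $n-k\ge\max(p+1,3)$, then all affine equivariant $T$ and $V$ satisfy*

$$r(T)\ge\Big(1-\frac2{n-k}\Big)^{1/2}\sqrt{\frac{\varepsilon p}{n-p}},\qquad r(V)\ge\frac p{2n-p}.$$

The main result gives the order of the minimax risks.

**Theorem 3.1** *There is an absolute constant $c_0>0$ such that, if $1\le k\le c_0n$ and $p\le c_0n$, then for every $\Sigma$ and $K$,*

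$$\inf_TR_K(T)\asymp R_K(\hat\theta)\asymp E\|\bar x-\theta\|_K+\sigma_K\,\varepsilon\tau,$$

$$\inf_VR_K(V)\asymp R_K(\hat\Sigma)\asymp E\|S-\Sigma\|_K+\sigma_K^2\,\varepsilon\tau^2.$$

*The infima are over affine equivariant estimators. The upper bounds hold with coefficient one on the first terms.*

**Corollary 3.1** *Under the conditions of Theorem 3.1, the affine equivariant minimax risks in the Euclidean and operator norms have the respective orders*

$$\sqrt{\frac{\operatorname{tr}\Sigma}n}+\|\Sigma\|^{1/2}\Big(\varepsilon\sqrt\Lambda+\sqrt{\frac{\varepsilon p}n}\Big),\qquad \sqrt{\frac{\|\Sigma\|\operatorname{tr}\Sigma}n}+\|\Sigma\|\Big(\varepsilon\Lambda+\frac pn\Big).$$

**Remark 3.1** For one projection the rates are $n^{-1/2}+\varepsilon\tau$ and $n^{-1/2}+\varepsilon\tau^2$. If equivariance is dropped, we may apply the theorem with $p=1$ to $a^\top Y$. This gives $n^{-1/2}+\varepsilon$ for both, so root-$n$ accuracy survives $O(\sqrt n)$ outliers. In the range of Theorem 3.1, an equivariant location estimator can keep root-$n$ accuracy if and only if

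$$k=O\big(\min\{n/p,\ \sqrt{n/\log(ep)}\}\big).$$

For dispersion the condition is $p=O(\sqrt n)$ and $k=O(\sqrt n/\log(ep))$.

**Remark 3.2** In the Mahalanobis norms the first terms have order $\sqrt{p/n}$. By (2.2), both rates then reduce to $\sqrt{p/n}+\varepsilon$. This is why the cost does not appear in those norms.

### 3.2 Exact constants

When the terms in Proposition 3.1 dominate, their constants are the best possible.

**Theorem 3.2** *Let $n\to\infty$ with $k\ge1$, $\limsup p/n<1$ and $k\log(en/k)=o(p)$.*

*(i) If $\varepsilon p\to\infty$, then*

$$\inf_Tr(T)\sim r(\tilde\theta)\sim\sqrt{\frac{\varepsilon p}{n-p}}.$$

*(ii) If $p^2/n\to\infty$, then*

$$\inf_Vr(V)\sim r(\tilde\Sigma)\sim\frac p{2n-p}.$$

**Remark 3.3** If $p/n\to\gamma\in(0,1)$, the conditions reduce to $\varepsilon\to0$, together with $k\to\infty$ in (i). For example, let $p\sim n/2$. On clean data, $S$ estimates each variance at the rate $n^{-1/2}$. If one point may be replaced, the best expected relative error of an affine equivariant estimator tends to $1/3$. Our dispersion lower bounds concern expected loss, and we do not assert them in probability.

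## 4 Relation with the gross error model

The replacements above may depend on the clean sample. In the model of Huber (1964), the observations are instead independent with distribution $(1-\varepsilon)N_p(\theta,\Sigma)+\varepsilon H$, where $H$ is arbitrary. All of them are outliers with positive probability, so we measure the error by a quantile. We say that $T$ has *accuracy $q$ at level $\varepsilon$* if

$$\Pr\big\{|a^\top(T-\theta)|>q\sqrt{a^\top\Sigma a}\big\}\le1/10\quad\text{for every }H.\tag{4.1}$$

Again this property does not depend on $a\ne0$, $\theta$ or $\Sigma$.

**Theorem 4.1** *Let $p\le n$ and $1/n\le\varepsilon\le1/2$. If an affine equivariant $T$ has accuracy $q$ at level $\varepsilon$, then*

$$q\ge c\Big\{\frac1{\sqrt n}+\varepsilon\sqrt\Lambda+\sqrt{\frac{\varepsilon p}{n\log(en\varepsilon)}}\Big\}.$$

**Remark 4.1** For small $\varepsilon$ and $p/n$, the estimator $\hat\theta$ with $k=\lceil21n\varepsilon\rceil$ has accuracy $C(n^{-1/2}+\varepsilon\tau)$, by Theorem 3.1 and (F4) below. So in this range the lower bound is sharp whenever $p\le\max(\sqrt n,n\varepsilon)$. Otherwise a factor of at most $\sqrt{\log(en\varepsilon)}$ separates the two bounds, and we do not close this gap.

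**Remark 4.2** Suppose that an affine equivariant estimator satisfied (1.1) with probability $0.95$ for every $k$-contamination. Take $\Sigma=\operatorname{diag}(1,1/p,\dots,1/p)$ and $k=\lceil\sqrt n\rceil$. By (F4) it would have accuracy $Cn^{-1/2}$ at level $\varepsilon/21$. Theorem 4.1 requires at least $c\sqrt{(\log p)/n}$. This is a contradiction for all large $p$ and all $n\ge p$. Thus the question of Minsker and Shen has a negative answer for the whole class.

## 5 Technical proofs

By equivariance we take $\theta=0$ and $\Sigma=I_p$ unless stated otherwise. Let $P=N_p(0,I_p)$, and let $P_n$ be the empirical measure of $X$. We use the following standard facts.

**(F1)** Let $G$ be an $N\times l$ standard normal matrix, $N\ge l$, with extreme singular values $s_{\max}$ and $s_{\min}$. Each of the events
$$s_{\max}>\sqrt N+\sqrt l+t,\qquad s_{\min}<\sqrt N-\sqrt l-t$$
has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). If $N\ge2l$, then $\Pr\{s_{\min}\le t\sqrt N\}\le(6t)^{N/2}$ (Halko, Martinsson and Tropp, 2011, Proposition A.3; the case $l=1$ is a chi-square bound).

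**(F2)** Let $d_n$ be the supremum of $|P_n-P|$ over halfspaces. Then $\Pr\{d_n>C\sqrt{p/n}+t\}\le e^{-2nt^2}$ (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality).

**(F3)** Let $v$ be uniform on the unit sphere. Then $\Pr\{|v^\top t|\ge c|t|/\sqrt p\}\ge1/2$ for every $t$. For symmetric $B$, the quantity $\|B\|_*=E|v^\top Bv|$ satisfies
$$|\operatorname{tr}B|\le p\|B\|_*,\qquad \|B\|_F\le Cp\|B\|_*.$$
The last bound follows from the equivalence of the $L^1$ and $L^2$ norms of Gaussian quadratic forms.

**(F4)** Let $21n\varepsilon'\le k$. A sample from the gross error model at level $\varepsilon'$ equals a $k$-contamination outside an event of probability at most $\min(1/21,e^{-2k})$. This follows from Markov's inequality and $\binom nk\varepsilon'^k\le(e/21)^k$. In particular, $T$ has accuracy $21r(T)$ at level $\varepsilon'$.

**Proof of Proposition 3.1.** We may assume that the risks are finite. Put $m=n-k$ and fix $I$ with $|I|=k$. Write $W_{I^c}(X)=AA^\top$ with $A$ lower triangular and positive on the diagonal, and let

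$$Z=A^{-1}(x_i-\bar x_{I^c})_{i\in I^c}.$$

By the Bartlett decomposition (Muirhead, 1982, Section 3.2), $Z$ is uniform among the matrices with orthonormal centered rows and is independent of $(\bar x_{I^c},A)$. Moreover $A_{11}^2\sim\chi^2_{m-1}$, so $EA_{11}\ge\sqrt{m-2}$.

For a fixed $p\times k$ matrix $D$, let $[Z,D]$ be the sample with $Z$ in the positions $I^c$ and $D$ in the positions $I$. For every orthogonal $U$,

$$Y=\bar x_{I^c}+A[Z,UD]$$

is a $k$-contamination of $X$. Since $U^\top Z$ has the law of $Z$, the sample $[Z,UD]$ has the law of $U[Z,D]$. The first row of $A$ is $A_{11}e_1^\top$. Taking expectations of $T(Y)_1$ and $V(Y)_{11}$ and varying $U$, we get

$$|ET[Z,D]|\le\frac{r(T)}{\sqrt{m-2}},\qquad \big\|(m-1)EV[Z,D]-I_p\big\|\le r(V).\tag{5.1}$$

The same representation bounds the first absolute moments of $T[Z,D]$ and $V[Z,D]$ uniformly in $D$. This justifies the expectations below.

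Now take $D=A^{-1}(x_i-\bar x_{I^c})_{i\in I}$, so that $X=\bar x_{I^c}+A[Z,D]$. Put

$$g=\sqrt{km/n}\,(\bar x_I-\bar x_{I^c}),\qquad h=g^\top W^{-1}g,\qquad u=A^\top W^{-1}g.$$

Then $W=W_{I^c}+W_I+gg^\top$ is a sum of independent Wishart matrices, and $(A,D,W,g)$ is independent of $Z$. The variable $h$ has the Beta$(p/2,(n-1-p)/2)$ law, with mean $\bar h=p/(n-1)$. Since $W_{I^c}\preceq W-gg^\top$,

$$E|u|^2\le E\,h(1-h)=\frac{n-1}{n+1}\,\bar h(1-\bar h).\tag{5.2}$$

For location, $\bar x-\bar x_{I^c}=\sqrt{k/(nm)}\,g$ gives

$$g^\top W^{-1}(T(X)-\bar x)=u^\top T[Z,D]-\sqrt{k/(nm)}\,h.$$

The vectors $g$ sum to zero over all choices of $I$, and hence so does the left side. Taking expectations and using (5.1) and (5.2), we obtain

$$\sqrt{k/(nm)}\,\bar h\le r(T)\sqrt{\bar h(1-\bar h)/(m-2)}.$$

This implies the first bound.

For dispersion it suffices to treat $k=1$ and $r=r(V)\le1$. The average of $gg^\top$ over the $n$ choices of $I$ is $W/(n-1)$. Hence the average of

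$$u^\top V[Z,D]u=g^\top W^{-1}V(X)W^{-1}g$$

equals $\operatorname{tr}(W^{-1}V(X))/(n-1)$. For each $I$,

$$\operatorname{tr}(W^{-1}V(X))=\operatorname{tr}(A^\top W^{-1}A\,V[Z,D]),\qquad \operatorname{tr}(A^\top W^{-1}A)=p-h.$$

Taking expectations and applying (5.1) and (5.2) yields

$$(1+r)\frac{n-1}{n+1}\bar h(1-\bar h)\ge(1-r)\frac{p-\bar h}{n-1}=(1-r)\frac{n-2}{n-1}\bar h.$$

For $n\ge3$ this implies $(1+r)(1-\bar h)\ge1-r$. Thus $r\ge\bar h/(2-\bar h)\ge p/(2n-p)$. ∎

The next lemma controls the part of the sample moments that Huber's score discards. Put $g_1(z)=b(z-\psi(z))$ and $g_2(z)=z^2-\psi^2(z)$. For $w\in R^{p+1}$ with $|w|\le3$, let $f_{jw}(x)=g_j(w^\top\tilde x)$, where $\tilde x=(x^\top,1)^\top$. Set

$$M=\sup_{j,w}|(P_n-P)f_{jw}|,\qquad \alpha=e^{-b^2/144}.$$

**Lemma 5.1** *We have $|Pf_{jw}-Pf_{jw'}|\le C\alpha|w-w'|$. For $u\ge0$, with probability at least $1-Ce^{-u}$,*

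$$M\le C\big\{\alpha\sqrt{(p+u)/n}+(p+u)/n\big\}.$$

*Moreover $\alpha\sqrt{p/n}\le\varepsilon$ and $EM\le C\varepsilon\tau^2$.*

**Proof.** Almost everywhere, $|g_j'(z)|\le2|z|1\{|z|>b\}$. Also $P\{|w^\top\tilde x|>b\}\le Ce^{-b^2/36}=C\alpha^4$. Integrate the derivative along the segment from $w$ to $w'$ and apply Hölder's inequality. This gives

$$P|f_{jw}-f_{jw'}|^l\le l!\,(C|w-w'|)^l\alpha^2,\qquad l=1,2,\dots.$$

The case $l=1$ proves the first assertion. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|(P_n-P)(f_{jw}-f_{jw'})|\le C|w-w'|\big(\alpha\sqrt{u/n}+u/n\big).$$

Take nets of the ball of mesh $3\cdot2^{-i}$ and size at most $e^{Cip}$, starting from $\{0\}$, where $f_{j0}=0$. Apply the last bound to the links at stage $i$, with $u+C'ip$ in place of $u$. Summing over $i$ proves the second assertion.

Finally, $\alpha\le e^{-\Lambda/2}\le\varepsilon\sqrt{n/p}$ and $p/n\le\varepsilon\tau^2$. ∎

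For the logarithmic terms we use mixtures that differ from $P$ in one hidden direction and match its low moments. Such mixtures were used for computational lower bounds by Diakonikolas, Kane and Stewart (2017). Here we need a bound on the posterior second moment of the direction.

**Lemma 5.2** *Let $6\le p\le n$ and $\varepsilon>0$. Suppose that $\lambda=\log(p/(n\varepsilon^2))$ exceeds a sufficiently large absolute constant, and put $\eta=e^{-\lambda/4}$. There are $\delta\ge\varepsilon\sqrt{\lambda/2}$, $w\in[\varepsilon\lambda/2,1/2]$ and distributions*

$$F_v=(1-\varepsilon)N_p(-\delta v,\,I_p-wvv^\top)+\varepsilon H_v,\qquad |v|=1,$$

*with the following properties. Let $v$ be uniform and, given $v$, let $Y$ be a sample of size $n$ from $F_v$.*

*(i) The law of $Y$ is within $C\eta$ of $P^n$ in total variation.*

*(ii) Every symmetric matrix statistic $B(Y)$ with $\|B\|_F\le1$ satisfies*
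$$|E(v^\top Bv-\operatorname{tr}B/p)|\le C\eta/p.$$

**Proof.** Put $t=\sqrt{\lambda/2}$, $\delta=\varepsilon t/(1-\varepsilon)$ and $w=\varepsilon t^2/(1-\varepsilon)$. Since $\varepsilon\le e^{-\lambda/2}$, both $\delta$ and $w$ are small. The law

$$Q=(1-\varepsilon)N(-\delta,1-w)+\varepsilon N(t,1-w)$$

has mean zero and variance one. Let $F_v$ have law $Q$ along $v$ and be independently standard normal on $v^\perp$.

The chi-square divergence of $N(z,1-w)$ from $N(0,1)$ is $(1-w^2)^{-1/2}e^{z^2/(1+w)}-1$. By the triangle inequality in $L^2$, the divergence $\chi^2$ of $Q$ satisfies

$$n\chi^2\le Cn(w^2+\delta^2+\varepsilon^2e^{t^2})\le Cn\varepsilon^2e^{t^2}=C\eta^2p\le p/8.$$

Let $h_j$ be the coefficients of the density ratio of $Q$ in the orthonormal Hermite basis. Then $h_1=h_2=0$ and $\sum_{j\ge3}h_j^2=\chi^2$. Write $f_v=dF_v^n/dP^n$, and let $E_0$ denote expectation under $P^n$. With $\rho=v^\top v'$,

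$$E_0f_vf_{v'}=\Big(1+\sum_{j\ge3}h_j^2\rho^j\Big)^n=1+nh_3^2\rho^3+\xi(\rho).$$

The inequality $|(1+z)^n-1-nz|\le(nz)^2e^{n|z|}$ shows that

$$|\xi(\rho)|\le C\eta^2(p\rho^4+p^2\rho^6)e^{p\rho^2/8}.$$

For independent uniform $v,v'$, the variable $\rho$ is symmetric, has $E\rho^2=1/p$, and has density at most $C\sqrt p\,e^{-p\rho^2/4}$. The cubic term therefore drops out of the two expressions

$$E_0\Big(\int f_v\,dv-1\Big)^2=E\xi(\rho)\le C\eta^2/p,$$

$$E_0\Big\|\int f_v\,(vv^\top-I_p/p)\,dv\Big\|_F^2=E\big[(\rho^2-1/p)\xi(\rho)\big]\le C\eta^2/p^2.$$

Both assertions follow by the Cauchy–Schwarz inequality. ∎

**Lemma 5.3** *Let $p\le n$ and $0<\varepsilon\le1/2$. If $T$ has accuracy $q$ at level $\varepsilon$, then $q\ge c(n^{-1/2}+\varepsilon\sqrt\Lambda)$.*

**Proof.** On a clean sample, $T-\bar x$ is independent of $\bar x$. Hence $T_1$ has density at most $\sqrt n$, and $q\ge cn^{-1/2}$.

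If two densities $f,f'$ are within $\varepsilon$ in total variation, then $(1-\varepsilon)\max(f,f')$ has mass at most one. So their gross error neighborhoods have a common member. Applying this to $P$ and $N_p(\varepsilon e_1,I_p)$ gives $q\ge\varepsilon/2$.

By (2.2), these two bounds suffice if $p<6$ or if $\Lambda$ is bounded by a constant. We may therefore use Lemma 5.2 with $\eta$ small.

Apply (4.1) with an independent uniform direction. By (F3), under every distribution $(1-\varepsilon)P+\varepsilon H$,

$$\Pr\{|T|>Cq\sqrt p\}\le1/5.\tag{5.3}$$

In particular this holds under $P$. Now consider three inequalities in the experiment of Lemma 5.2.

- By part (i), $|T|\le Cq\sqrt p$ fails with probability at most $0.3$.
- By part (ii) with $B=TT^\top/|T|^2$ (zero if $T=0$) and Markov's inequality, $|v^\top T|\le5|T|/\sqrt p$ fails with probability at most $0.1$.
- By (4.1) under $F_v$, $|v^\top T+\delta|\le q$ fails with probability at most $0.1$.

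All three hold with positive probability. Hence $q\ge c\delta\ge c\varepsilon\sqrt\Lambda$. ∎

**Proof of Theorem 3.1.** *Lower bounds.* Assume that $\sigma_K>0$ and that the risks are finite. Since $\bar x$ is symmetric and independent of $T(X)-\bar x$, we have $R_K(T)\ge E\|\bar x\|_K$.

The Bartlett decomposition of the whole sample gives $V(X)=AV(Z)A^\top$. By orthogonal invariance, $EV(Z)$ is a multiple of $I_p$. So $E(V(X)\mid S)=\kappa S$ for a constant $\kappa$. By Jensen's inequality,

$$R_K(V)\ge E\|\kappa S-I_p\|_K\ge|\kappa-1|\sigma_K^2.$$

Therefore

$$E\|S-I_p\|_K\le R_K(V)+|\kappa-1|\sigma_K^2E\|S\|\le CR_K(V).$$

Taking $K=\{e_1\}$ also gives $r(V)\ge cn^{-1/2}$.

In view of (2.1) and Proposition 3.1, it remains to show that $r(T)\ge c\varepsilon\sqrt\Lambda$ and $r(V)\ge c\varepsilon\Lambda$. Put $\varepsilon'=\varepsilon/21$. The first bound follows from (F4) and Lemma 5.3 at level $\varepsilon'$.

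For the second, take a common member of the $\varepsilon'$-neighborhoods of $P$ and $N_p(0,I_p+\varepsilon'e_1e_1^\top)$. By (F4) and Markov's inequality, with positive probability $V_{11}$ has relative error at most $21r(V)$ for both variances. Thus $r(V)\ge c\varepsilon$.

We now have $r(V)\ge c(\varepsilon+n^{-1/2})$. This suffices if $p$ or $\Lambda$ is bounded by a constant. It also suffices if $k<\log p$, since then $\varepsilon\Lambda\le C(\log n)^2/n$. In the remaining case we use Lemma 5.2 at level $\varepsilon'$, with $p$ large and $\eta$ small. Note that $w\ge c\varepsilon\Lambda$.

Suppose that $r(V)\le w/40$. Put $B=V-I_p$ and $\mathcal A=\{\|B\|_*\le w/4\}$. Since $E_0\|B\|_*\le r(V)$, the event $\mathcal A$ has probability at least $0.9$ under $P^n$. It therefore has probability at least $0.8$ in the experiment of the lemma. On $\mathcal A$, (F3) gives $|\operatorname{tr}B|/p\le w/4$ and $\|B\|_F\le Cpw$. By part (ii) of the lemma,

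$$E\big[(v^\top Vv-(1-w))1_{\mathcal A}\big]\ge0.8\cdot\tfrac34w-C\eta w\ge w/2.$$

But $1-w$ is the variance along $v$ of the normal component of $F_v$. By (F4), the left side is at most

$$r(V)+Cpwe^{-2k}\le w/40+Cw/p.$$

This is a contradiction for large $p$. Hence $r(V)>w/40$, which completes the lower bounds.

*Upper bounds.* Let $S_n=W(X)/n$. Since $E\|S-S_n\|\le C/n$, it suffices to prove, uniformly in $Y$, that

$$E|\hat\theta-\bar x|\le C\varepsilon\tau,\qquad E\|\hat\Sigma-S_n\|\le C\varepsilon\tau^2.\tag{5.4}$$

The pointwise bounds below describe convex sets, so we need only check them for deepest points.

Fix a sufficiently small absolute $\delta_0\le10^{-3}$, and then a sufficiently small $c_0\le\delta_0$. Let $\mathcal E$ be the event that $d_n$, $|\bar x|$, $\|S_n-I_p\|$ and $M$ are all at most $\delta_0$. By (F1), (F2) and Lemma 5.1, $\Pr(\mathcal E^c)\le Ce^{-cn}$. The first three variables also have second moments at most $Cp/n$.

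On $\mathcal E$, the empirical distribution of each unit projection of $Y$ is within $d_n+\varepsilon$ of $N(0,1)$ in Kolmogorov distance. Hence

$$|\mu(a)|\le3(d_n+\varepsilon),\qquad 0.6\le s(a)\le0.75.$$

In particular $O_d(\bar x)\le1$ and $S_n\in\mathcal G$.

Consider location on $\mathcal E$. The clean residuals $a^\top(x_i-\bar x)/s(a)$ sum to zero, and $\psi(z)=z-g_1(z)/b$. Since $g_1$ is odd, $Pf_{1w}=0$ when the last coordinate of $w$ vanishes. Each replacement changes a score by at most $2b$. Lemma 5.1 therefore gives

$$O_1(\bar x)\le\Delta_1:=2\varepsilon b+(M+C\alpha|\bar x|)/b,\qquad E\Delta_1\le C\varepsilon\tau.$$

By minimality, $O_1(\hat\theta)\le\Delta_1+1/n$. By (2.2) and the choice of constants, $2\Delta_1+1/n\le1/2$ on $\mathcal E$. The function

$$t\mapsto\frac1n\sum_i\psi\big((a^\top y_i-t)/s(a)\big)$$

is nonincreasing. On $[-1,1]$ its slope is at most $-1$, because at least $99\%$ of the terms are not truncated there. Comparing its values at $a^\top\hat\theta$ and $a^\top\bar x$ for every $a$, we get

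$$|\hat\theta-\bar x|\le2\Delta_1+1/n.$$

Next consider dispersion on $\mathcal E$. Put $\sigma_a^2=a^\top S_na$. The clean residuals $(a^\top x_i-\mu(a))/\sigma_a$ have mean square $1+(a^\top\bar x-\mu(a))^2/\sigma_a^2$. Also $\psi^2(z)=z^2-g_2(z)$ and $\beta=1-Pg_2(a^\top x)$. Lemma 5.1 gives

$$O_2(S_n)\le\Delta_2:=\varepsilon b^2+C(|\bar x|+d_n+\varepsilon)^2+M+C\alpha(d_n+\varepsilon+\|S_n-I_p\|),$$

with $E\Delta_2\le C\varepsilon\tau^2$. Hence $O_2(\hat\Sigma)\le\Delta_2$.

Both $\sigma_a$ and $(a^\top\hat\Sigma a)^{1/2}$ lie in $[0.6,1.5]$. On this interval the function

$$\sigma\mapsto\frac1n\sum_i\psi^2\big((a^\top y_i-\mu(a))/\sigma\big)$$

has slope at most $-1/8$, because at least a quarter of the values $|a^\top y_i-\mu(a)|$ lie in $[1,5]$. It follows that $\|\hat\Sigma-S_n\|\le48\Delta_2$.

It remains to treat $\mathcal E^c$. Let $R=\max_i|x_i|$. We always have $|\mu(a)|\le R$ and $s(a)\le2R$. At least $l=\lceil n/4\rceil+1$ clean projections lie within $s(a)$ of $\mu(a)$. Thus

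$$s(a)^2\ge s_*^2:=\min_{|J|=l}\lambda_{\min}(W_J(X))/l.$$

By (F1) and a union bound, $\Pr\{s_*\le t\}\le(Ct)^{n/8}$. So $s_*>0$ almost surely and $Es_*^{-4}\le C$. Since $O_d(\hat\theta)\le O_d(0)+nb$,

$$|\hat\theta|\le R+2R(R/s_*+nb),\qquad \|\hat\Sigma\|\le16R^2.$$

These bounds, as well as $|\bar x|$ and $\|S_n\|$, have second moments at most $Cn^C$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Cn^Ce^{-cn}\le C/n$ to (5.4). ∎

**Proof of Corollary 3.1.** We have $E|\bar x-\theta|\asymp\sqrt{\operatorname{tr}\Sigma/n}$. For $p<n$, Theorem 4 of Koltchinskii and Lounici (2017) gives $E\|S-\Sigma\|\asymp\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/n}$. Now take $K$ to be the unit sphere in Theorem 3.1. ∎

**Proof of Theorem 3.2.** The assumptions imply $k=o(p)$, and Proposition 3.1 gives the lower bounds. For the upper bounds put $\omega_0=p/(n-p)$ and $\ell=2k\log(en/k)=o(p)$.

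Let $\omega^*$ be the maximum of $\omega(J)$ over all $J$, computed from the clean sample. Some $J$ contains no replaced point. So for every $Y$ we have $\omega(\hat J)\le\omega^*$.

To bound $\omega^*$ it suffices to consider the pairs $I\subset J$ with $|I|=k$. There are at most $e^\ell$ of them. For each pair, $W_J-W_{J\setminus I}=GG^\top$, where $G$ is a $p\times k$ standard normal matrix independent of $W_{J\setminus I}$. Given $G$, the matrix $(G^\top W_{J\setminus I}^{-1}G)^{-1}$ is Wishart with $N=n-k-1-p$ degrees of freedom and scale $(G^\top G)^{-1}$ (Muirhead, 1982, Theorem 3.2.11). Hence

$$\lambda_{\max}(G^\top W_{J\setminus I}^{-1}G)\le s_{\max}^2(G)/s_{\min}^2(G'),$$

with $G'$ standard normal of size $N\times k$.

Apply (F1) with $t=(\ell p)^{1/4}$ and take a union bound. With probability tending to one, $\omega^*\le(1+o(1))\omega_0$. The tail and small ball bounds in (F1), with the same union bound, give $E(\omega^*/\omega_0)^2=O(1)$. Consequently,

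$$E(\omega^*-\omega_0)_+=o(\omega_0).\tag{5.5}$$

Fix a unit vector $a$ and put $z_i=a^\top x_i$. Let $I$ be the set of replaced indices in $\hat J$ and let $L=\hat J\setminus I$, so that $|L|\ge n-2k$. Write $w_J=a^\top W_J(Y)a$. By the definition of $\omega$,

$$w_L\le w_{\hat J}\le(1+\omega^*)w_L.\tag{5.6}$$

Let $Q$ be the sum of the $2k$ largest values of $z_i^2$. A union bound for chi-square variables gives $EQ^2\le C\ell^2$. Also

$$\Big|\sum_{i\in L}z_i\Big|\le\Big|\sum_{i=1}^nz_i\Big|+\sqrt{2kQ},\qquad 0\le\sum_{i\notin L}z_i^2\le Q.$$

Therefore, with $\zeta=|w_L/n-1|$,

$$E|\bar z_L|\le C\big(n^{-1/2}+\sqrt{k\ell}/n\big),\qquad (E\zeta^2)^{1/2}\le C\big(n^{-1/2}+\ell/n\big).\tag{5.7}$$

The decomposition of a sum of squares within and between groups gives

$$(a^\top\bar y_{\hat J}-\bar z_L)^2\le\frac{|I|}{(n-k)|L|}(w_{\hat J}-w_L)\le\frac{k\,\omega^*}{(n-2k)^2}\sum_{i=1}^nz_i^2.$$

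By (5.5) and the Cauchy–Schwarz inequality,

$$E|a^\top\bar y_{\hat J}-\bar z_L|\le(1+o(1))\sqrt{\varepsilon\omega_0}.$$

If $\varepsilon p\to\infty$, the first bound in (5.7) is of smaller order. This proves (i).

For (ii), put $\rho_0=p/(2n-p)$. Then $\tilde\Sigma=(1-\rho_0)W_{\hat J}/n$ and $(1-\rho_0)(1+\omega_0)=1+\rho_0$. By (5.6),

$$|a^\top\tilde\Sigma a-1|\le\rho_0+(\omega^*-\omega_0)_++(1+\omega^*)\zeta.$$

If $p^2/n\to\infty$, the last two terms have expectation $o(p/n)$ by (5.5) and (5.7). All the bounds are uniform over the minimizers $\hat J$, so they survive averaging. ∎

For the last term of Theorem 4.1 we imitate the example of Section 1 by a discrete $H$ with normally distributed atoms. An atom drawn twice is recognizable as an outlier, so the repeated atoms must reveal almost nothing about the direction. We arrange this by matching Poisson mixtures, an idea from the estimation of unseen species (Valiant and Valiant, 2011; Wu and Yang, 2019).

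**Lemma 5.4** *For every $L\ge1$ there are measures $\Pi_+,\Pi_-$ on $(0,\infty)$, with masses at most $CL$ and first moments at most $C$, such that the numbers*

$$m_j^\pm=\int\frac{e^{-\lambda}\lambda^j}{j!}\,d\Pi_\pm(\lambda),\qquad m_j=m_j^+-m_j^-,$$

*satisfy $|m_1-1|+\sum_{j\ge2}|m_j|\le Ce^{-L/24}$.*

**Proof.** Fix a smooth even $2\pi$-periodic function $f$ with mean zero that equals one on $[-1,1]$. Write $f(x)=\sum_{l\ge1}a_l\cos lx$, where $\sum|a_l|<\infty$. Put signed mass $a_le^{-3\lambda_l}/\lambda_l$ at $\lambda_l=l^2/L$, and let $\Pi_\pm$ be the positive and negative parts of this measure. The bounds on the masses and first moments are immediate.

For complex $|z|\le2$ and $t=4-z$, the Gaussian Fourier integral gives

$$\sum_{j\ge1}jm_jz^{j-1}=\sum_la_le^{-tl^2/L}=\sqrt{\frac L{4\pi t}}\int e^{-Lx^2/(4t)}f(x)\,dx.$$

The right side would equal one if $f$ were identically one. Since $f=1$ on $[-1,1]$, $|t|\ge2$ and $\operatorname{Re}(1/t)\ge1/6$, it differs from one by at most $Ce^{-L/24}$. Cauchy's estimates on $|z|=2$ complete the proof. ∎

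**Proof of Theorem 4.1.** Lemma 5.3 gives the first two terms. It also gives the third if $\varepsilon p$ is bounded by a constant. So assume that $\varepsilon p$ is large, and hence that $p$ and $n$ are large. Put $k=n\varepsilon$ and $\kappa=c_1k$, with $c_1$ a small constant. Apply Lemma 5.4 with $L=C_1\log(ek)$, where $C_1$ is so large that

$$1/2\le m_1\le3/2,\qquad \kappa\sum_{j\ge2}|m_j|\le0.01.$$

Generate a Poisson process of atoms $(\sigma_l,\lambda_l,u_l)$, in which the atoms with $\sigma_l=\pm1$ have intensity $\kappa\,\Pi_\pm\times P$. Define

$$F=\frac{2nP+\sum_l\lambda_l\delta_{u_l}}{2n+\sum_l\lambda_l},\qquad \beta_0=\frac{\kappa m_1}{2n}\asymp\varepsilon,\qquad g=\sum_l(\sigma_l+\beta_0)u_l.$$

Given the atoms, draw $y_1,y_2,\dots$ from $F$ and an independent Poisson variable $N$ with mean $2n+\sum_l\lambda_l$. Put $\mathcal D=(y_1,\dots,y_N)$ and $T=T(y_1,\dots,y_n)$. On $\{N\ge n\}$, $T$ is a function of $\mathcal D$.

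Let $z_1,\dots,z_\nu$ be the distinct points of $\mathcal D$, in order of appearance, and let $\bar z$ be their mean. Give $z_i$ the weight $\phi_i=\sigma_l+\beta_0$ if it is the atom $u_l$, and $\phi_i=0$ otherwise. Atom $l$ appears a Poisson$(\lambda_l)$ number of times. The marking theorem for Poisson processes therefore gives the following facts.

- Given the pattern of ties, the $z_i$ are independent standard normal vectors.
- Given $\mathcal D$, the weights are independent. For a point seen once,
$$E(\phi_i\mid\mathcal D)=\frac{\kappa m_1+\beta_0\kappa(m_1^++m_1^-)}{2n+\kappa(m_1^++m_1^-)}=\beta_0,\qquad E(\phi_i^2\mid\mathcal D)\le C\varepsilon.$$
- For a point seen $j\ge2$ times, $\phi_i-\beta_0=\pm1$ with odds $m_j^+:m_j^-$. Outside an event of probability $\kappa\sum_{j\ge2}|m_j|\le0.01$, all these signs can be coupled to equal fair signs independent of $\mathcal D$.
- The unobserved atoms are independent of all the above. Their contribution $g_0$ to $g$ is symmetric about zero.

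Decompose $g^\top T=A_1+A_2+A_3$, where

$$A_1=\beta_0\nu\bar z^\top T,\qquad A_2=\sum_{\text{seen once}}(\phi_i-\beta_0)z_i^\top T,$$

$$A_3=g_0^\top T+\sum_{\text{repeated}}(\phi_i-\beta_0)z_i^\top T.$$

By Markov's inequality, Poisson and chi-square concentration, and (F1), there is an event $\mathcal B$ of probability at least $0.95$ on which

$$\sum_l\lambda_l\le k,\qquad n\le N\le3n,\qquad |g|\le C\sqrt{kLp},$$

$$\Big\|\sum_iz_iz_i^\top\Big\|\le Cn,\qquad p/2\le\nu|\bar z|^2\le2p.$$

For each of the following statements, we bound the probability that $\mathcal B$ occurs and the statement fails.

1. When $\sum_l\lambda_l\le k$, $F$ lies in the $\varepsilon$-neighborhood of $P$. Given the atoms, $g$ is fixed. By (4.1) and (5.3), the bounds $|g^\top T|\le q|g|$ and $|T|\le Cq\sqrt p$ fail with total probability at most $0.3$.
2. Given the pattern of ties, translation equivariance makes $T-\bar z$ independent of $\bar z\sim N_p(0,I_p/\nu)$. So $|\nu\bar z^\top(T-\bar z)|\le3\sqrt\nu\,|T-\bar z|$ fails with probability at most $0.01$. When it holds, $A_1\ge\beta_0(p/4-C\sqrt n|T|)$.
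3. By Chebyshev's inequality given $\mathcal D$, the bound $|A_2|\le C\sqrt k|T|$ fails with probability at most $0.01$.
4. By the coupling and conditional symmetry, $A_3\ge0$ fails with probability at most $0.51$.

These probabilities add up to less than $0.95$. So $\mathcal B$ and all four statements hold together with positive probability. Since $\beta_0\sqrt n\le\sqrt k$, they imply

$$c\varepsilon p\le g^\top T+C\sqrt k|T|\le Cq\sqrt{kLp}.$$

Hence $q\ge c\sqrt{\varepsilon p/(nL)}$. ∎
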